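# The throughput price of hierarchical partitioning in Multi-Instance GPUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instances of a Multi-Instance GPU (MIG) form a tree that the manufacturer fixes before any task is known. Schedulers such as FAR, by Villarrubia et al., are measured against the best schedule that this tree permits. We ask what the tree itself costs, and which trees should be built. The *price* of a design is the worst ratio between its optimal makespan and the optimal makespan under unrestricted partitioning, over long batches of moldable tasks whose times do not increase with the number of slices.

The trees of the NVIDIA A30 and A100/H100 have prices 5/4 and 4/3, which are optimal for 4 and 7 slices. However, the price of repeated halving tends to 2 as the number of slices grows. Our main result is that, when different GPUs may have different trees, the optimal price tends to exactly 3/2 as the numbers of slices and GPUs grow. It suffices to vary the first cut across GPUs and halve everything below it. Identical trees cannot match this: from 126 slices on, their optimal price lies between 7/4 and 9/5. A GPU that can switch between two trees does attain 3/2, and no fixed number of trees is asymptotically better. Finally, if no task benefits from more than 24% of a GPU, the optimal limiting price with one tree per GPU is exactly ln 4.

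## 1. Introduction

### 1.1. Context and motivation

MIG divides a GPU into isolated instances that can be split and merged between tasks. Villarrubia, Costero, Igual and Olcoz [16] formulate its use as a moldable scheduling problem. Without reconfiguration costs, they give their FAR algorithm approximation factors of 7/4 on the A30 and 2 on the A100/H100.

Two observations distinguish their problem. Only some partitions of the GPU are valid, and memory-bound tasks often scale super-linearly. The second makes the first expensive: a task whose preferred size is missing must either waste slices or run much more slowly. An approximation factor does not register this loss, because the optimum suffers it too.

Future GPUs are expected to remain hierarchical [16]. We determine how much of the loss is then unavoidable.

### 1.2. MIG concepts and restrictions

A GPU consists of $m$ identical *slices*. A *hierarchy* is a family of nonempty sets of slices, called *instances*, that includes the whole GPU and in which any two sets are nested or disjoint. Any pairwise disjoint instances may run together. These are the two structural properties assumed in [16].

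The A30 splits as $4\to(2,2)$ and $2\to(1,1)$. The A100/H100 adds $7\to(4,3)$ and $3\to(2,1)$. It also offers a 3-slice instance that blocks a fourth slice. We omit that one, since the 4-slice instance can always replace it.

### 1.3. Motivation of hierarchy design

Consider many triples of unit-time tasks that need 9, 5 and 2 slices, and are extremely slow with fewer. A freely divisible 16-slice GPU completes one triple per time unit. If the GPU is built by repeated halving, the tasks occupy 16, 8 and 2 slices. Every scheduler then needs $13/8$ time units per triple.

A tree tailored to this workload removes the loss, but the tree has to be chosen for all workloads at once.

### 1.4. Contributions

All results concern the price on long batches, defined in Section 2.1.

- We characterize the price through weight functions. We also give a polynomial-time scheduler that attains it up to an additive term (Section 3).
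- We prove that NVIDIA's trees are optimal for 4 and 7 slices, whereas halving has limiting price 2 (Section 4.1).
- For $g$ GPUs with one hierarchy each, we prove that the optimal price lies between $3/2-O(1/m)$ and $3/2+O(1/g)$ (Section 4.2).
- For identical GPUs with two selectable hierarchies and $m\ge19$, we prove that the optimal price is exactly $3/2$ (Section 4.3).
- For identical GPUs with one hierarchy, we give a design of price at most $9/5$, and a lower bound of $7/4$ when $m\ge126$. We do not close this gap (Section 4.4).
- For tasks that use at most 24% of a GPU, we determine the optimal limiting price with one hierarchy per GPU to be $\ln4$ (Section 5).

## 2. Design problem

### 2.1. Specification and notation

**Design.** A cluster $\mathcal G$ has $g$ GPUs of $m$ slices. Each GPU has one or more hierarchies, called its *modes*. MIG as described above is the *single-mode* case.

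**Input.** A batch $B$ consists of independent tasks with nonincreasing times $t_i:\{1,\dots,m\}\to\mathbb R_{>0}$.

**Constraints.** Each task runs without preemption on one instance $I$, for time $t_i(|I|)$. At any instant, the running instances of a GPU are disjoint and belong to one mode.

**Goal.** Let $\omega_{\mathcal G}(B)$ be the optimal makespan. Let $\omega_{\rm free}(B)$ be the optimum when every nonempty set of slices within a GPU is allowed. Writing $kB$ for $k$ copies of $B$, we want to minimize the *price*
$$
\pi(\mathcal G)=\sup_B\ \limsup_{k\to\infty}\frac{\omega_{\mathcal G}(kB)}{\omega_{\rm free}(kB)}.
$$

Thus $1/\pi$ is the fraction of unrestricted throughput that the design guarantees. We treat reconfiguration as free. Section 3.3 shows that charging for it on $\mathcal G$ leaves the price unchanged.

### 2.2. Related work

Work on MIG scheduling takes the manufacturer's partitions as given [9, 15, 16]. Błądek et al. [2] compare contiguous and unrestricted processor allocation, where every size is available. We know of no earlier result that optimizes the worst-case loss over all hierarchies.

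The closest constructions are buddy systems for memory allocation. Peterson and Norman [12] analyze the fragmentation of several of them, and the factor 2 for halving is the familiar cost of rounding up to a power of two. The weighted buddy system [14] uses sizes $2^k$ and $3\cdot2^k$, which anticipates the sizes in our two-mode design. The dual buddy system [11] runs binary systems with different base sizes side by side, which anticipates the idea of mixing trees. Our contribution is an asymptotically optimal mixture, together with lower bounds for every design.

The constant $\ln4$ and the logarithmic tree of Section 5 come from the stick-breaking theorem of de Bruijn and Erdős [4]. See [3] for finite versions and [5] for its role in fair division. That theorem concerns the smallest of $k$ pieces, and so corresponds to tasks of one size. Mixtures of sizes produce the larger constants of Section 4.

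The term "price" follows its use for hierarchical clustering [1]. The tools of Section 3.3 are standard: the configuration linear program [6] and the rounding of Lenstra, Shmoys and Tardos [8].

### 2.3. Non-monotonic tasks

Suppose that the work $s\,t_i(s)$ were nondecreasing and that single slices were instances. Running every task on one slice would minimize total work, and list scheduling [7] would be asymptotically optimal. The price would be 1. The losses below therefore come from super-linear scaling.

Our lower bounds use its extreme form, a task that is very slow below some size, as when its data do not fit in memory. They are worst-case statements, and we make no experimental claim. Measurements of unused resources on real MIG devices appear in [13].

## 3. Cut and Halve

We build a design in two phases and then explain how to schedule on it.

### 3.1. Phase 1: Choosing the cuts

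An *ideal tree* has a root of size 1, and the real sizes of the children of each node add up to the size of that node. To *halve* a node means to split it into two equal children and continue in the same way forever.

For $1/3\le b\le1/2$, the tree $C(b)$ cuts the root into $b$ and $1-b$ and halves both children. We consider three designs.

- **Mixed design.** GPU $j\in\{1,\dots,g\}$ has the single mode $C(\beta(j/g))$, where
$$
\beta(t)=\min\Big\{\frac12,\ \frac{2}{3(1+t)}\Big\}.
$$
About a third of the GPUs are cut evenly. The other cuts are spread between $1/2$ and $1/3$.
- **Two-mode design.** Every GPU has the modes $C(1/2)$ and $C(1/3)$.
- **8–5–3 design.** Every GPU has one tree, whose root is cut evenly. One child is halved. The other is cut in the ratio $5:3$, and both pieces are halved.

### 3.2. Phase 2: Rounding to slices

A node of size $x$ receives $\lfloor xm\rfloor$ slices of its parent, disjoint from those of its siblings. This is possible because $\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor a+b\rfloor$. Discarding empty and repeated sets gives a hierarchy. For the designs above, its height is $O(\log m)$.

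### 3.3. Scheduling execution

A *weight function* is a nonzero nondecreasing map $y:\{0,\dots,m\}\to\mathbb R_{\ge0}$ with $y(0)=0$. A *state* of the cluster selects one mode per GPU and disjoint instances within each selected mode. Define
$$
K(y)=\max\Big\{\sum_i y(s_i):\sum_i s_i\le m\Big\},\qquad
V(y)=\max_{\text{states }P}\ \sum_{I\in P}y(|I|).
$$
We call the $s_i$ the *parts* of a partition. The quantity $V$ is a sum of one maximum per GPU, which we call the *value* of that GPU.

The height of a mode is the number of instances in its longest chain. Let $d$ be the maximum, over the GPUs, of the sum of the heights of their modes.

**Theorem 1.** *The price is $\pi(\mathcal G)=\max_y gK(y)/V(y)$. For every batch, one can compute in time polynomial in the explicit input a schedule of makespan at most*
$$
\pi(\mathcal G)\,\omega_{\rm free}(B)+d\,h,
$$
*where $h$ is the longest task duration in an optimal unrestricted schedule.*

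*Proof.* Let $p$ be the stated maximum. It exists by compactness after normalizing $y(m)=1$.

*Upper bound.* Fix an optimal unrestricted schedule, of makespan $\omega$. Let $L_s$ be the total duration of its tasks that use $s$ slices.

A *labelled state* gives each of its instances $I$ a label $s\le|I|$. Let $n_s(P)$ count the labels $s$ in $P$, and consider
$$
\min\Big\{\sum_P\lambda_P:\ \sum_P n_s(P)\lambda_P\ge L_s\ \ \forall s,\ \ \lambda\ge0\Big\}.
$$
A dual solution is a vector $u\ge0$ with $\sum_s u_sn_s(P)\le1$ for all $P$. For $u\ne0$, put $y(s)=\max_{r\le s}u_r$. Then $V(y)\le1$. The tasks running at any instant of the unrestricted schedule weigh at most $gK(y)$, so
$$
\sum_su_sL_s\le\sum_sy(s)L_s\le\omega\,gK(y)\le p\,\omega.
$$
By duality, some feasible $\lambda$ has total at most $p\omega$.

Spread each task that used $s$ slices over the instances, in proportion to the time for which $\lambda$ labels them with $s$. Its duration on those instances is at most $t_i(s)\le h$. The fractional load of an instance is at most the time for which $\lambda$ selects it.

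A state contains at most one instance of any chain. Hence the following program, of polynomial size, is feasible with $\tau=p\omega$:

- each task is fractionally assigned to instances on which it takes time at most $h$;
- each root-to-leaf path in mode $r$ of GPU $j$ has load at most $\tau_{j,r}$;
- $\sum_r\tau_{j,r}\le\tau$ for every $j$.

Minimize $\tau$ and apply the rounding theorem of [8]. It states that a fractional assignment to unrelated machines, using only processing times at most $h$, can be made integral in polynomial time while adding at most $h$ to each machine's load. Here the machines are the instances of each mode of each GPU.

Run the modes of a GPU one after another. Within a mode, let each instance finish its tasks and then release its children, as in [16]. The makespan is at most $p\omega+dh$. Since $h$ is unknown, we try every value $t_i(s)$. For $kB$, the term $dh$ stays bounded as $k$ grows, so $\pi\le p$.

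*Lower bound.* Fix $y$ and a partition attaining $K(y)$. For each part $s$, put in $B$ a group of $g$ tasks that take time 1 on at least $s$ slices and time $M\ge1$ on fewer. Then $\omega_{\rm free}(kB)\le k$.

Consider a schedule of $kB$ on $\mathcal G$ with makespan $\omega$. At most $gm\omega/M$ tasks run on too few slices. Each other task contributes at least its $y(s)$ to the time integral of the running weight. Therefore
$$
k\,gK(y)\le\omega V(y)+y(m)\,gm\,\omega/M.
$$
Letting $M\to\infty$ gives $\pi\ge gK(y)/V(y)$. ∎

The schedule above creates and destroys each instance at most once per mode. Even if these operations are sequential, as observed in [16], their total cost is bounded independently of the batch. They do not affect the price.

Theorem 1 also shows that the price of identical GPUs does not depend on $g$. In that case we take $g=1$.

## 4. Price of the designs

For ideal trees, write $\hat y(x)=y(\lfloor xm\rfloor)$ and measure parts as fractions of the GPU. A halved node of size $c$ contains disjoint instances of total weight
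$$
D(c)=\max_{k\ge0}2^k\,\hat y(c/2^k).
$$
This function is nondecreasing. If a part of size $s$ has *density* $\rho=\hat y(s)/s$, then
$$
D(c)\ge\rho\,2^ks\qquad\text{whenever }k\ge0\text{ and }2^ks\le c. \tag{1}
$$
In particular, $D(c)\ge\rho c/2$ whenever $c\ge s$.

### 4.1. Price of NVIDIA A30, A100/H100 and halving

**Theorem 2.** *The A30 has price $5/4$ and the A100/H100 has price $4/3$. No single hierarchy on the same number of slices has a smaller price. For $m=2^r$, the halving tree has price between $2-2^{1-\lfloor r/2\rfloor}$ and $2$.*

*Proof.* *A30.* The only missing partition of 4 is $(3,1)$. Since $y(3)\le V$ and $y(1)\le V/4$, the price is at most $5/4$. The weights $(y(1),\dots,y(4))=(1,2,4,4)$ give equality.

A hierarchy on four slices with two disjoint pairs is contained in that of the A30, up to renaming slices. Any other has price at least 2, as shown by the weights $(0,1,1,1)$.

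*A100/H100.* The missing partitions of 7 are $(6,1)$, $(5,2)$, $(5,1,1)$ and $(3,3,1)$. We have
$$
y(1)\le V/7,\qquad y(2)\le V/3,\qquad y(3)\le V/2,\qquad y(6)\le V.
$$
Each missing partition therefore weighs at most $4V/3$.

The weights $(0,1,1,1,3,3,3)$ have $K=4$, and they have $V\le3$ for every hierarchy without the partition $(5,2)$. A hierarchy with that partition has no two disjoint instances of size at least 3, so its price is at least 2.

*Halving.* Applying (1) to a densest part gives $V\ge K/2$. Conversely, let $y(s)$ be the least power of two that is at least $s$, so that $V=m$. For $k=\lfloor r/2\rfloor$, the parts $m/2^i+1$ with $1\le i\le k$ fit in $m$ slices and weigh $m(2-2^{1-k})$. ∎

### 4.2. Price of mixed clusters

Let $N$ be the number of integers strictly between $m/3$ and $m/2$, so that $N\ge m/6-1$.

**Theorem 3.**

*(a) For all $m$ and $g$, the mixed design has price at most $\dfrac{6g}{4g-3}$.*

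*(b) If $N\ge1$, every cluster with at most $k$ modes per GPU has price at least $\dfrac{3}{2+k/N}$. A cluster that uses fewer than $N$ different hierarchies in total has price at least $3/2$.*

*Proof of (b).* For an integer $x\in(m/3,m/2)$, give weight 0 to sizes below $x$, weight 1 to sizes in $[x,m-x)$, and weight 2 to the remaining sizes. Then $K=3$.

A GPU holds at most two disjoint instances of size at least $x$. Its value is therefore 2, unless one of its modes has the exact partition $(m-x,x)$. In that case its value is 3.

A hierarchy has at most one partition of the whole GPU into two instances, since these must be the children of the root. Some $x$ is thus offered by at most $gk/N$ GPUs, which gives $V\le2g+gk/N$. With fewer than $N$ different hierarchies, some $x$ is offered by none. ∎

*Proof of (a).* Fix $y$ and a partition attaining $K$. The value of $C(b)$ is at least
$$
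v(b)=\max\{\hat y(1),\ D(b)+D(1-b)\}.
$$
Let $b=\beta(t)$ with $t$ uniform on $[0,1]$, and put $U=\mathbb E\,v(b)$. Then $\Pr[b=1/2]=1/3$, and
$$
F(u):=\Pr[b\le u]=2-\frac2{3u}\qquad(1/3\le u<1/2).
$$
We first prove that $U\ge2K/3$, and then pass to $g$ GPUs.

**Reduction.** If a part exceeds $1/2$, call its size $1-z$ and its weight $Y$. Otherwise put $z=1$ and $Y=0$. If no part has size at most $1/2$, then $K\le\hat y(1)\le U$ and we are done.

Let $\rho$ be the greatest density among the parts of size at most $1/2$, attained at size $s$. Then
$$
K\le Y+\rho z.
$$
It is enough to prove the following two inequalities:
$$
U\ge\tfrac23\rho, \tag{2}
$$
$$
U\ge\tfrac23K\qquad\text{when }1/3<z<1/2. \tag{3}
$$
Indeed, (2) settles $z=1$. For $z\le1/3$, it gives $K\le\hat y(1)+\rho/3\le3U/2$.

Choose $\sigma=2^ks\in(1/4,1/2]$ with $k\ge0$. We distinguish two cases.

**Case 1: $\sigma>1/3$.** By (1), we have $D(1-b)\ge\rho\sigma$ always, and $D(b)\ge\rho\sigma$ when $b\ge\sigma$. The latter event has probability $2/(3\sigma)-1$. This proves (2).

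For (3), we use three bounds:

- if $b=1/2$, then $v(b)\ge2\rho\sigma$;
- if $\sigma\le b\le z$, the larger child holds the large part, so $v(b)\ge Y+\rho\sigma$;
- otherwise, $v(b)\ge Y$.

Consequently,
$$
U\ge\tfrac23Y+\rho\sigma\big(\tfrac23+\Pr[\sigma\le b\le z]\big).
$$
If $\sigma\ge z$, this is at least $\frac23(Y+\rho z)$. If $\sigma<z$, the same conclusion follows from
$$
\sigma\Pr[\sigma\le b\le z]=\frac{2(z-\sigma)}{3z}\ge\tfrac23(z-\sigma).
$$

**Case 2: $\sigma\le1/3$.** Put $\zeta=1-2\sigma\in[1/3,1/2)$. By (1), both $D(b)$ and $D(1-b)$ are at least $\rho\sigma$. Moreover, $D(1-b)\ge2\rho\sigma$ when $b\le\zeta$.

The polynomial $q(u)=(1-2u)(3u-1)$ is nonnegative on $[1/3,1/2]$. Thus (2) follows from
$$
U\ge\rho\sigma\big(2+F(\zeta)\big)=\rho\Big(\frac23+\frac{q(\zeta)}{3\zeta}\Big).
$$

For (3), note that $\Pr[b>z]>1/3$. Choose an event $E\subseteq\{b>z\}$ of probability $1/3$ that contains as much of $\{z<b\le\zeta\}$ as possible. Such an event exists because $t$ has no atoms. We use these bounds:

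- on $E$, we have $v(b)\ge2\rho\sigma$, and $v(b)\ge3\rho\sigma$ if also $b\le\zeta$;
- if $b\le z$, then $v(b)\ge Y+\rho\sigma$;
- otherwise, $v(b)\ge Y$.

With $u=\max\{z,\zeta\}$, they give
$$
U\ge\tfrac23Y+\rho\sigma\Big(\tfrac23+\min\big\{F(z)+\tfrac13,\ F(u)\big\}\Big).
$$
Since $\sigma\ge1/4$ and $\sigma\ge(1-u)/2$, the two possible coefficients of $\rho$ satisfy
$$
\sigma\big(1+F(z)\big)\ge\frac{2z}3+\frac{9z-2-8z^2}{12z}\ge\frac{2z}3,
$$
$$
\sigma\big(\tfrac23+F(u)\big)\ge\frac{2u}3+\frac{q(u)}{3u}\ge\frac{2z}3.
$$
In the first line, the quadratic is concave and positive at both $1/3$ and $1/2$. This proves (3).

**Passing to $g$ GPUs.** Put $b_j=\beta(j/g)$ for $0\le j\le g$. For $t\in[(j-1)/g,\,j/g]$, we have $b_j\le\beta(t)\le b_{j-1}$. Monotonicity of $D$ gives
$$
v(\beta(t))\le v(b_j)+D(b_{j-1})-D(b_j).
$$
Integrating and telescoping, we obtain $gU\le V+D(1/2)$. Also $2D(1/2)\le K$. Hence $V\ge(2g/3-1/2)K$, and Theorem 1 completes the proof. ∎

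### 4.3. Price of two modes

A single GPU reaches the same constant if it may choose between two first cuts.

**Theorem 4.** *The two-mode design has price at most $3/2$ for every $m$. For $m\ge19$, its price is exactly $3/2$, which is optimal among identical two-mode GPUs.*

*Proof.* If $m\ge19$, then $N\ge3$, and Theorem 3(b) gives the lower bound.

For the upper bound, put $A=D(1/2)$ and $Q=D(1/3)$. The value of the GPU is at least
$$
U=\max\{\hat y(1),\ 2A,\ D(2/3)+Q\}.
$$
We apply the reduction in the proof of Theorem 3(a) to this $U$, with the same notation.

If $\sigma>1/3$, then $2A\ge2\rho\sigma$. Otherwise $D(2/3)+Q\ge3\rho\sigma$. In both cases (2) holds.

Now let $1/3<z<1/2$. We claim that the parts other than the large one weigh at most $A+Q$.

- Suppose one of them exceeds $1/3$. It weighs at most $A$. The remaining parts have total size below $1/6$, so they weigh at most $Q$, by (1) applied to the densest of them.
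- Otherwise, choose $\sigma'=2^ks\in(1/6,1/3]$ with $k\ge0$. Then $A+Q\ge3\rho\sigma'$ if $\sigma'\le1/4$, and $A+Q\ge2\rho\sigma'$ if not. Either way, $A+Q\ge\rho/2\ge\rho z$.

Since $Y\le D(2/3)$, we conclude that $K\le(Y+Q)+A\le3U/2$. ∎

By Theorem 3(b), even $o(m)$ modes per GPU cannot lower this constant in the limit.

### 4.4. Price of identical single-mode GPUs

**Theorem 5.** *For $m\ge126$, every single hierarchy has price at least $7/4$. For every $m$, the 8–5–3 design has price at most $9/5$.*

*Proof of the lower bound.* Let $n=\lfloor m/2\rfloor$. If there are no two disjoint instances of size at least $n$, the indicator of $s\ge n$ shows that the price is at least 2.

Otherwise, choose such instances $I,J$ with $|I|+|J|$ maximum. Each has size $n$ or $n+1$, and together they miss at most one slice. By maximality, any instance strictly containing one of them contains both.

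Consider the integers $z$ with
$$
(n+1)/3<z<(n-2)/2.
$$
There are at least nine, because $n\ge63$. Put $x=n-2-z$, so that $x>z$. Call $z$ *bad for $I$* if $I$ contains disjoint instances $P,Q$ with $|P|\ge x$ and $|Q|\ge z$.

At most four values are bad for $I$. To see this, suppose $z$ is bad. Let $a$ be the largest integer such that $I$ contains two disjoint instances of size at least $a$. Clearly $a\ge z$.

If $a\ge z+4$, both of those instances meet $P$, since $|I\setminus P|\le z+3$. Being disjoint, neither can contain $P$, so both lie inside it. Then $|I|\ge|P|+|Q|\ge3z+8>n+1$, a contradiction. Thus $a-3\le z\le a$.

Choose $z$ that is bad for neither $I$ nor $J$, and define
$$
y(s)=\begin{cases}0&s<z,\\1&z\le s<x,\\2&x\le s\le n+1,\\4&s\ge n+2.\end{cases}
$$
The partition $(n+2,x,z)$ gives $K\ge7$.

A state with an instance containing $I\cup J$ weighs 4. In any other state, all instances of positive weight lie within $I$ or $J$. Each of the two holds at most two such instances, because $3z>n+1$. Since $z$ is not bad, each contributes at most 2. Hence $V\le4$. ∎

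*Proof of the upper bound.* Measure sizes, including the arguments of $\hat y$ and $D$, in sixteenths of the GPU. The value is at least $\max\{\hat y(16),U\}$, where
$$
U=D(8)+\max\{\hat y(8),\ D(5)+D(3)\}.
$$
If $U=0$, then $K\le\hat y(16)$ and we are done. Otherwise, scale $y$ so that $U=10$. Put
$$
X=\hat y(5),\quad Z=\hat y(4),\quad A=D(8),\quad Q=D(3),\quad \rho=\max_{0<s\le3}\hat y(s)/s.
$$
Double a size attaining $\rho$ until it becomes some $\sigma\in(3/2,3]$. Inequality (1) gives the following lower bounds, in units of $\rho\sigma$.

| Range of $\sigma$ | $D(8)$ | $D(5)$ | $D(3)$ |
|---|---|---|---|
| $(3/2,2]$ | 4 | 2 | 1 |
| $(2,5/2]$ | 2 | 2 | 1 |
| $(5/2,3]$ | 2 | 1 | 1 |

In every row, $U\ge10\rho$, $Q\ge3\rho/2$ and $3A+4Q\ge20\rho$. In particular, $\rho\le1$. The definition of $U$ also gives
$$
\hat y(8)\le5,\qquad 2X+Q\le10,\qquad X+2Z+Q\le X+A+Q\le10.
$$
Combining these with $Z\le X$, we obtain
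$$
X+4\rho\le\tfrac15(2X+Q)+\tfrac35(X+A+Q)\le8, \tag{4}
$$
$$
X+Z+\rho\le\tfrac14(2X+Q)+\tfrac12(X+2Z+Q)\le\tfrac{15}2, \tag{5}
$$
$$
Z\le\tfrac{10}3-\tfrac\rho2. \tag{6}
$$

A part with size in $(0,3]$ or $(5,8]$ weighs at most its size. In a collection of parts, let $i$ count the sizes in $(4,5]$ and let $j$ count those in $(3,4]$.

*Claim: parts of total size at most 8 weigh at most 8.* This is immediate if $i=j=0$. Otherwise no part exceeds 5, and three possibilities remain.

- If $(i,j)=(1,0)$, use (4).
- If $(i,j)=(1,1)$, use (5).
- If $i=0$ and $j\in\{1,2\}$, then (6) bounds the weight by
$$
jZ+(8-3j)\rho\le\tfrac{10j}3+\big(8-\tfrac{7j}2\big)\rho\le8.
$$

Now take a partition attaining $K$. If a part exceeds 8, the claim gives $K\le\hat y(16)+8\le9V/5$. Otherwise, it suffices to show that $K\le18$.

If $i\ge2$, remove two parts in $(4,5]$. They weigh at most 10, and the claim applies to the rest.

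If $i\le1$, we use $K\le16+i(X-4)+j(Z-3)$. When $i=0$ or $X\le4$, this is at most $16+5/3$, by (6) and $j\le5$. When $i=1$ and $X>4$, we have $Z<3$ and $X\le5$, so $K\le17$. ∎

## 5. Narrow tasks

The lower bounds $3/2$ and $7/4$ use tasks that need more than half a GPU. Call a task *$\alpha$-narrow* if its time is constant from $S=\lfloor\alpha m\rfloor\ge1$ slices on. Let $\pi_\alpha$ be the price restricted to such tasks.

Theorem 1 holds for $\pi_\alpha$, with $y$ restricted to be constant from $S$ on. The proof is unchanged, because unrestricted schedules and optimal partitions then need no size above $S$.

**Theorem 6.** *Let $0<\alpha\le1/2$, and consider single-mode GPUs.*

*(a) Every cluster has $\pi_\alpha\ge\ln4\cdot\dfrac{\ln S-1}{\ln S+3\ln2}$.*

*(b) For every $m$, some single hierarchy has $\pi_\alpha\le\dfrac{\ln4}{1-\alpha\ln4}$.*

*(c) If $\alpha\le\alpha_0:=1/(3\ln4)\approx0.2404$, then for every fixed $m$ there are clusters with $\pi_\alpha\le\ln4+o(1)$ as $g\to\infty$.*

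*Proof of (a).* Adding instances cannot increase the price. We may therefore assume that every instance with more than one slice is partitioned into two children.

Let $w_I(s)$ be the maximum number of disjoint instances of size at least $s$ within $I$, and put $\Phi(I)=\sum_{s=1}^Sw_I(s)$. We show by induction on $n=|I|$ that
$$
\Phi(I)\le n+\tfrac n2\log_2\min\{n,2S\}. \tag{7}
$$
The recurrence involved is a truncated form of a classical one [10].

The case $n=1$ is clear. Otherwise, let the children have sizes $a\le b$. The function $w_I$ equals the sum of the children's functions, except that it is larger by 1 for $b<s\le n$.

If $n>2S$, then $b>S$, so $\Phi$ is additive and (7) follows. If $n\le2S$, the increment is at most $a$, and it suffices that
$$
2a\le a\log_2\frac na+b\log_2\frac nb.
$$
This holds because the binary entropy of $p$ is at least $2p$ on $[0,1/2]$, by concavity.

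Let $R_j$ be the root of GPU $j$. The indicator of sizes at least $s$ gives
$$
\pi_\alpha\sum_jw_{R_j}(s)\ge g\lfloor m/s\rfloor.
$$
Summing over $s\le S$ and applying (7) yields $\pi_\alpha\,m(3+\log_2S)/2\ge m(\ln S-1)$. ∎

For the upper bounds, let $s\le\alpha$ be the relative size of a densest part of an optimal partition, and let $\rho$ be its density. Then $K\le\rho$.

*Proof of (b).* Use the tree of de Bruijn and Erdős [4], in which node $j\ge1$ has size $\log_2(1+1/j)$ and children $2j$ and $2j+1$. The nodes $k,\dots,2k-1$ are disjoint, and each has size at least
$$
\log_2\frac{2k}{2k-1}\ge\frac1{k\ln4}.
$$
Taking $k=\lfloor1/(s\ln4)\rfloor$ gives $V\ge k\rho s\ge(1/\ln4-\alpha)K$. ∎

*Proof of (c).* Wang and Wang [17] prove the following. Suppose a distribution on $[a,b]$ has a monotone density and its mean $\mu$ satisfies
$$
a+(b-a)/r\le\mu\le b-(b-a)/r.
$$
Then there are $r$ random variables, each with this distribution, whose sum is $r\mu$ almost surely.

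The density $2\alpha_0/x^2$ on $[\alpha_0,2\alpha_0]$ has mean $\alpha_0\ln4=1/3$. It satisfies the condition for $r=3$, since $4/3\le\ln4\le5/3$. Cut the root into the resulting sizes $X_1,X_2,X_3$, and halve all three.

Choose $\sigma=2^ks\in(\alpha_0/2,\alpha_0]$ with $k\ge0$. By (1),
$$
\mathbb E\,D(X_i)\ge\rho\sigma\big(1+\Pr[X_i\ge2\sigma]\big)=\rho\alpha_0.
$$
The expected value of the GPU is thus at least $3\rho\alpha_0\ge K/\ln4$.

After rounding, there are finitely many possible hierarchies, say $M$, where $M$ depends only on $m$. Give a hierarchy of probability $p$ to $\lfloor gp\rfloor$ GPUs, and equip the remaining GPUs arbitrarily. Each value is at most $K$, so $V\ge(g/\ln4-M)K$ for every admissible $y$. ∎

## 6. Conclusions

NVIDIA's 4-slice and 7-slice trees are optimal single hierarchies for worst-case throughput on long batches. With many slices, however, halving guarantees only half of the unrestricted throughput. Changing one cut raises the guarantee to at least $5/9$, and no single tree exceeds $4/7$.

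Varying the first cut across a large cluster, or offering two first cuts on each GPU, raises the guarantee to $2/3$. This is asymptotically optimal even with $o(m)$ hierarchies per GPU. For tasks that use at most 24% of a GPU, the optimal limit with one hierarchy per GPU is $1/\ln4$.

The exact limiting price of a single hierarchy remains open between $7/4$ and $9/5$. We also do not know how the optimal price of mixed clusters grows from $\ln4$ to $3/2$ as the largest useful task size increases. Short batches, for which the additive term of Theorem 1 matters, may call for different trees.
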